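# THE COST OF DRAWING THE BLOCK BEFORE THE READ IN LOCK-FREE SEMI-STOCHASTIC BLOCK COORDINATE DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A lock-free method for high-dimensional learning may draw a sample and a block of coordinates, and only then read the shared iterate. Existing analyses of such methods treat the values read as independent of the draws. We determine what happens without this assumption for the variance-reduced inner loop of the hard thresholding algorithm ASBCD-HTP. Consider dense data and a fixed number of blocks, with smoothness $L$, condition number $\kappa$, epoch length $m$ and overlap $\tau$. We prove that the largest safe step size has order $L^{-1}\max\{(\tau^2m)^{-1/3},(\tau\sqrt\kappa)^{-1}\}$. For $n$ samples with $\tau\le n\le\tau\kappa^{3/2}$, the gradient complexity under the best tuning is $\Theta(n^{1/3}\tau^{2/3}\kappa\log\frac1\epsilon)$. The instability already occurs with two threads on a fixed timetable, and it makes the complete ASBCD-HTP algorithm diverge on noiseless quadratics. Drawing the block after the read requires no extra work and gives complexity $\mathcal O((n+\tau\kappa)\log\frac1\epsilon)$.

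## 1 INTRODUCTION

When both the number of samples and the dimension are large, it is attractive to let each step of a learning algorithm touch only one sample and one block of coordinates. We consider the finite-sum problem

$$\min_{w\in\mathbb R^d}\ F(w):=\frac1n\sum_{i=1}^nf_i(w),\tag{1}$$

with or without a sparsity constraint $\|w\|_0\le s$. Semi-stochastic block coordinate descent (Zhao et al., 2014; Konečný et al., 2017) combines this double sampling with the variance reduction of SVRG (Johnson & Zhang, 2013) and converges linearly.

Anonymous (n.d.) proposed a lock-free version for sparse learning, called ASBCD-HTP. Each thread draws a sample and a block, reads the coordinates on which the sample depends, and writes a partial gradient step to shared memory. Hard thresholding is applied once per epoch. The analysis claims linear convergence at the step size $1/(60L)$, and it averages over the block as if the block had been drawn after the read.

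This treatment of delays is common, although measured delays do depend on the block (Sun et al., 2017). For methods that draw only a block, the dependence is known to be compatible with a step size independent of $\kappa$ (Sun et al., 2017; Cheung et al., 2018a). One might expect the same with two draws. This leads to the following question:

*Does it matter whether a thread draws its block before or after it reads?*

It does, and we find the cost up to constant factors. Table 1 compares the results.

Table 1: Lock-free methods on dense data with overlap $\tau\ge1$ and a fixed number of blocks. Constants and the factor $\log\frac1\epsilon$ are omitted. Both entries in the last row are tight in the ranges given in Corollaries 1 and 2.

| Method | Read may depend on | Step size | Gradient complexity |
|---|---|---|---|
| Sample only (Leblond et al., 2018) | neither draw | $1/(L\tau)$ | $n+\tau\kappa$ |
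| Block only (Sun et al., 2017) | block | $1/(L\tau)$ | not a finite-sum method |
| Sample, read, block (Theorem 1) | sample | $1/(L\tau)$ | $n+\tau\kappa$ |
| Sample, block, read (Theorems 1, 2) | both draws | $\frac1L\max\{(\tau^2m)^{-1/3},\frac1{\tau\sqrt\kappa}\}$ | $n^{1/3}\tau^{2/3}\kappa$ |

Our contributions are as follows:

• We prove matching conditions for convergence and divergence when the block is drawn first. For long epochs, the step size must shrink by a factor $\sqrt\kappa$.

• We determine the worst-case complexity under the best step size and epoch length. When $n\asymp\kappa$, two threads need order $\kappa^{4/3}$ gradients per digit of accuracy, while one thread needs order $\kappa$.

• We show that ASBCD-HTP itself, with hard thresholding and any sparsity level $s>s^*$, can diverge under its proposed parameters.

• We show that the penalty in the inner loop disappears when the block is drawn after the read.

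## 2 Related Work

Lock-free stochastic gradient descent was analyzed by Niu et al. (2011). Mania et al. (2017) introduced the perturbed iterate framework and the sparse SVRG estimator, both of which we use. Leblond et al. (2018) and Stich et al. (2021) obtained sharper speedup conditions by drawing the sample after the read. Mania et al. also treated dependent reads for stochastic gradient descent with bounded gradients, at the cost of powers of $\kappa$ (see Leblond et al., 2018, footnote 9). Our lower bound shows that, with two draws, a loss depending on $\kappa$ belongs to the algorithm itself.

Asynchronous methods that draw both a sample and a block were studied by Gu et al. (2016), Meng et al. (2016) and Mokhtari et al. (2016). These works assume independent delays or place the block draw after the read in the analysis.

The closest lower bounds also use adversarial schedules. Cheung et al. (2018b) showed that coordinate descent can stall when too many updates overlap. Alistarh et al. (2018) showed that stochastic gradient descent can be slowed in proportion to the delay. Those effects come from large delays. The instability found here occurs at delay one and at any fixed value of $\eta L\in(0,1]$, however small.

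## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. The operator $HT(w,s)$ keeps $s$ entries of largest magnitude and sets the rest to zero.

**Assumption 1 (Strong Convexity and Smoothness)** *The function $F$ is $\mu$-strongly convex, with minimizer $w^*$ and minimum $F^*$. Each $f_i$ is convex and $L$-smooth, and depends only on the coordinates in a set $T_i$. We put $\kappa=L/\mu$.*

This implies the restricted conditions used in sparse learning, so our counterexamples satisfy those too.

Let $p_v$ be the fraction of the sets $T_i$ containing coordinate $v$. Put $\Delta=\max_vp_v$ and $D_{\max}=\max_v1/p_v$. Since $F$ is $p_vL$-smooth along coordinate $v$, we have $1/\Delta\le D_{\max}\le\kappa$. The data are *dense* if every $T_i=[d]$.

Let $P_i$ be the projection onto $T_i$, let $D=\operatorname{diag}(1/p_v)$, and put $D_i=P_iD$. Given a snapshot $\widetilde w$, the sparse gradient estimator is

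$$g_i(w)=\nabla f_i(w)-\nabla f_i(\widetilde w)+D_i\nabla F(\widetilde w).$$

It is supported on $T_i$, and its mean over $i$ is $\nabla F(w)$. The coordinates are partitioned into nonempty blocks $\mathcal G_1,\dots,\mathcal G_k$ with $k\ge2$. For a set $\widetilde{\mathcal G}$ that is fixed during an epoch, $\Pi_j$ is the projection onto $\widetilde{\mathcal G}\cup\mathcal G_j$. Asymptotic statements treat $k$ as fixed; ASBCD-HTP uses $k=10$.

**Assumption 2 (Bounded Overlap)** *The $m$ updates of an epoch are labeled in the order in which they start. Update $t$ finishes before update $t+\tau+1$ starts, where $1\le\tau\le m/2$. Subject to this, a scheduler orders all coordinate reads and writes. It may use the entire past, including the draws already made. Each new draw is uniform and independent of the past.*

**Definition 1 (Low Contention)** *For an integer $\omega\ge1$, $\mathcal E_\omega$ is the event that every coordinate lies in fewer than $\omega$ of the sample supports of any $\tau$ consecutive updates.*

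The event $\mathcal E_{\tau+1}$ always holds. A union bound gives $\mathbb P(\mathcal E_\omega^c)\le md(e\tau\Delta/\omega)^\omega$, which is at most $\zeta$ when $\omega\ge\max\{2e\tau\Delta,\log_2(md/\zeta)\}$.

## 4 Lock-Free Semi-Stochastic Block Coordinate Descent

In this section, we describe the two update orders and give matching conditions for convergence and divergence.

### 4.1 The Two Update Orders

**Algorithm 1** One lock-free epoch

**Input:** snapshot $\widetilde w$, set $\widetilde{\mathcal G}$, step size $\eta$, length $m$.
**Initialize:** the shared vector to $\widetilde w$.
Each thread repeats the following until the labels $0,\dots,m-1$ are used:

1. Take the next label $t$ and draw $i_t\in[n]$. In the **block-first** order, also draw $j_t\in[k]$.
2. Read the shared coordinates in $T_{i_t}$, obtaining $\widehat w_t$.
3. In the **block-last** order, draw $j_t\in[k]$.
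4. Add $\delta_t=-\eta\Pi_{j_t}g_{i_t}(\widehat w_t)$ to the shared vector, atomically in each coordinate.

**Output:** the last iterate $w^m$ or the average $\bar w=\frac1m\sum_{t=0}^{m-1}w^{t-\tau}$.

Here $w^t=\widetilde w+\sum_{0\le t'<t}\delta_{t'}$, so $w^t=\widetilde w$ for $t\le0$. The vector $\bar w-\widetilde w$ is a fixed linear combination of the increments. It can therefore be accumulated in a second shared vector, as in Zhou et al. (2018). The two orders do the same work, because the coordinates to be read do not depend on the block.

ASBCD-HTP uses the block-first order with $\widetilde{\mathcal G}=\operatorname{supp}(\widetilde w^r)$ and sets $\widetilde w^{r+1}=HT(w^m,s)$. We return to it in Section 5. To isolate the effect of the order, we first study the *plain method*, which takes $\widetilde{\mathcal G}=\emptyset$ and uses each output as the next snapshot. Its gradient complexity is $R(n+m)$, where $R$ epochs are needed to ensure $\mathbb EF(\widetilde w^R)-F^*\le\epsilon(F(\widetilde w^0)-F^*)$.

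### 4.2 Convergence Analysis

The upper bound covers every scheduler and every $\widetilde{\mathcal G}$. Its proof is in Section C.

**Theorem 1** *Suppose Assumptions 1 and 2 hold and $\eta Lm\ge kD_{\max}$. Suppose also that either*

*(a) the order is block-first and $\eta L\omega\sqrt{\Delta\min\{\eta Lm,k\kappa\}}\le10^{-3}$, or*

*(b) the order is block-last and $\eta L\omega\le10^{-3}$.*

*Then*

$$\mathbb E\big[(F(\bar w)-F^*)\mathbf 1_{\mathcal E_\omega}\big]\le\Big(1-\frac{\eta\mu m}{2\eta\mu m+4k}\Big)\big(F(\widetilde w)-F^*\big).\tag{2}$$

Part (b) is the benchmark. Our main result is that the additional square root in part (a) is necessary.

### 4.3 Divergence Analysis

The lower bound uses a schedule that never looks at the iterate. Call each nonzero component either *fast* or *slow*.

**Definition 2 (Timetable)** *Updates run in rounds of $N$, and all updates of a round start at time $0$. An update reads at time $1$ if its block is $\mathcal G_1$, and at time $3$ otherwise. It writes one time unit after reading if its sample is fast, and three units after reading otherwise. The next round starts when all have finished. In a final incomplete round, all reads precede all writes.*

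The overlap is $N-1$. The read time depends only on the block, and the computation time depends only on the sample. In particular, the contents of the memory at the time of a read are independent of the reader's own sample.

**Theorem 2** *There is an absolute constant $C_0$ with the following property. Let $\eta L\le1$, let $1\le\tau\le m/2$, and let $\Delta n/2$ be a positive integer. Suppose that*

$$\min\{1,\eta L\tau\Delta\}^2\cdot\Delta\cdot\min\{\eta Lm,\kappa\}\ge C_0k^3.\tag{3}$$

*Then there is a quadratic instance satisfying Assumption 1 with these $n,L,\kappa,\Delta$, and a timetable with $N\le\tau+1$, for which the plain block-first method with either output satisfies*

$$\mathbb EF(\widetilde w^r)-F^*\ge4^r\big(F(\widetilde w^0)-F^*\big)>0\quad\text{for all }r,$$

*starting from $\widetilde w^0=0$.*

The proof is in Section D. The mechanism involves two strongly correlated coordinates in different blocks, so that $(1,1)$ has curvature of order $1$ and $(1,-1)$ has curvature of order $\alpha^2$. An error along $(1,-1)$ produces a restoring step of order $\eta\alpha^2$, and sampling noise of the larger order $\eta\alpha$. Late readers see the noise written by fast samples only, so what they see has nonzero mean.

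If their response were applied equally to both coordinates, it would lie along $(1,1)$ to leading order and be damped. Under the timetable it reaches only the second coordinate. This creates a drift of order $\eta^2\alpha$ along $(1,-1)$, which exceeds the restoring step when $\alpha\ll\eta$.

Together, the theorems give the following corollaries. Both concern the plain method with averaged output, dense data and even $n$. The constant $C$ depends only on $k$.

**Corollary 1** *Suppose $\kappa\ge C$ and $m\ge C\tau$, and put*

$$\eta_\star=\frac1L\max\Big\{\frac1{(\tau^2m)^{1/3}},\ \frac1{\tau\sqrt\kappa}\Big\}.$$

*If $\eta\le\eta_\star/C$, the block-first method converges linearly in expectation for every instance and scheduler. If $C\eta_\star\le\eta\le1/L$, it diverges in expectation for some instance and timetable.*

**Corollary 2** *Suppose $\kappa\ge C$, $\epsilon\le1/2$ and $\tau\le n\le\tau\kappa^{3/2}$. The worst-case gradient complexity of the block-first method, minimized over $\eta\le1/L$ and $m\ge2\tau$, is*

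$$\Theta\big(n^{1/3}\tau^{2/3}\kappa\log(1/\epsilon)\big).$$

*The block-last method attains $\mathcal O((n+\tau\kappa)\log(1/\epsilon))$.*

**Remark 1** With one thread the two orders coincide, and Theorem 1(b) gives $\mathcal O(n+\kappa)$ gradients per digit. Even if $\tau+1$ threads share the block-first work perfectly, each performs order $\kappa(n/\tau)^{1/3}$ gradients per digit. Thus, for $\tau\ll n\le\kappa$, the parallel method is slower in the worst case than a single thread.

**Remark 2** For sparse data with $\tau\Delta\ge\log_2(md/\zeta)$, we may take $\omega=\mathcal O(\tau\Delta)$ after excluding an event of probability $\zeta$. The conditions of Theorems 1(a) and 2 then agree up to constants. For every $\tau$, Theorem 2 shows that a step size of order $1/L$ with $m\gtrsim\kappa$ requires $\tau=\mathcal O(\Delta^{-3/2}\kappa^{-1/2})$ once $\Delta\kappa$ is large.

## 5 Divergence of ASBCD-HTP

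In this section, we include hard thresholding and the rule $\widetilde{\mathcal G}=\operatorname{supp}(\widetilde w)$. These features could plausibly stop the instability, since a coordinate that has grown is either deleted or included in every block during the next epoch. However, the instability can move to new coordinates.

Let $d$ be even. Call a pair $(2l-1,2l)$ *split* if its first coordinate is in $\mathcal G_1$ and its second is not.

**Theorem 3** *Fix $k\ge2$, $\eta L\in(0,1]$ and $\Delta$ with $1/\Delta\in\mathbb N$. There are $\kappa_0,c>0$, depending only on these values, with the following property. For every even $d$ and every $s^*$-sparse $w^*$, there is a quadratic instance with $\kappa\le\kappa_0$ whose components are all minimized at $w^*$. On this instance, suppose that $s>s^*$, that more than $s+s^*$ pairs are split, and that $m\ge4$ is even. Then ASBCD-HTP on the two-thread timetable satisfies*

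$$\mathbb E\|\widetilde w^r-w^*\|\ge\big(c\,d^{-9}e^{cm}\big)^r\|\widetilde w^0-w^*\|$$

*for all $r$ and every $s$-sparse $\widetilde w^0$.*

The proof is in Section E. The instance does not depend on the partition. A uniformly random partition into equal blocks has at least $d/(4k)$ split pairs on average, and exchanging two coordinates changes their number by at most two. By the bounded differences inequality for permutations, the hypothesis on split pairs holds with probability $1-e^{-\Omega(d)}$ when $d\ge16ks$.

Take $\eta L=1/60$, $k=10$ and $\Delta=1/12$, and then take $s$ and $m$ large. These choices satisfy the hypotheses of Theorem 2 of Anonymous (n.d.), and the statistical error is zero. Its Assumption 5, that the sample is independent of the read, also holds. That theorem therefore cannot hold as stated.

## 6 Conclusion

We determined the critical step size and the best-tuned complexity of lock-free semi-stochastic block coordinate descent when both draws precede the read. The loss is polynomial, and moving the block draw after the read removes it.

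The lower bounds are worst-case statements in expectation, with large constants, and we have not measured the effect on hardware. The sharp dependence on $k$ remains open, as does the sharp threshold for sparse data with small $\tau\Delta$. The upper bound concerns the inner loop and does not control hard thresholding between epochs.

## References

Dan Alistarh, Christopher De Sa, and Nikola Konstantinov. The convergence of stochastic gradient descent in asynchronous shared memory. In *PODC*, 2018.

Anonymous. Efficient high-dimensional data representation learning via semi-stochastic block coordinate descent methods. Manuscript under double-blind review, n.d.

Yun Kuen Cheung, Richard Cole, and Yixin Tao. Fully asynchronous stochastic coordinate descent: A tight lower bound on the parallelism achieving linear speedup. *arXiv:1811.03254*, 2018a.

Yun Kuen Cheung, Richard Cole, and Yixin Tao. Parallel stochastic asynchronous coordinate descent: Tight bounds on the possible parallelism. *arXiv:1811.05087*, 2018b.

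Bin Gu, Zhouyuan Huo, and Heng Huang. Asynchronous stochastic block coordinate descent with variance reduction. *arXiv:1610.09447*, 2016.

Rie Johnson and Tong Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NIPS*, 2013.

Jakub Konečný, Zheng Qu, and Peter Richtárik. Semi-stochastic coordinate descent. *Optimization Methods and Software*, 32(5):993–1005, 2017.

Rémi Leblond, Fabian Pedregosa, and Simon Lacoste-Julien. Improved asynchronous parallel optimization analysis for stochastic incremental methods. *JMLR*, 19, 2018.

Horia Mania, Xinghao Pan, Dimitris Papailiopoulos, Benjamin Recht, Kannan Ramchandran, and Michael I. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 27(4):2202–2229, 2017.

Qi Meng et al. Asynchronous stochastic proximal optimization algorithms with variance reduction. *arXiv:1609.08435*, 2016.

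Aryan Mokhtari, Alec Koppel, and Alejandro Ribeiro. A class of parallel doubly stochastic algorithms for large-scale learning. *arXiv:1606.04991*, 2016.

Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Springer, 2004.

Feng Niu, Benjamin Recht, Christopher Ré, and Stephen J. Wright. Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. In *NIPS*, 2011.

Sebastian U. Stich, Amirkeivan Mohtashami, and Martin Jaggi. Critical parameters for scalable distributed learning with large batches and asynchronous updates. In *AISTATS*, 2021.

Tao Sun, Robert Hannah, and Wotao Yin. Asynchronous coordinate descent under more realistic assumptions. In *NIPS*, 2017.

Tuo Zhao, Mo Yu, Yiming Wang, Raman Arora, and Han Liu. Accelerated mini-batch randomized block coordinate descent method. In *NIPS*, 2014.

Kaiwen Zhou, Fanhua Shang, and James Cheng. A simple stochastic variance reduced algorithm with fast convergence rates. In *ICML*, 2018.

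# Appendix

## A Key Lemmas

Let $M=\mathbb E\Pi_j$, a diagonal matrix with entries $1$ or $1/k$. Put $\langle x,y\rangle_M=x^\top M^{-1}y$, so that $\|x\|^2\le\|x\|_M^2\le k\|x\|^2$. For fixed $x$ and independent uniform $i,j$,

$$\mathbb E\|\Pi_jx\|_M^2=\|x\|^2,\qquad\mathbb E\|P_i\Pi_jM^{-1}x\|^2\le\Delta\|x\|_M^2.\tag{4}$$

**Lemma 1 (Nesterov, 2004, Theorem 2.1.5)** *If $f$ is convex and $L$-smooth, then*

$$\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac L2\|x-y\|^2.$$

A short epoch cannot get close to $w^*$, so we compare it with a proximal point. Put $\lambda=2/(\eta m)$ and

$$u=\arg\min_x\Big\{F(x)+\frac\lambda2\|x-\widetilde w\|_M^2\Big\},\qquad h=\|u-\widetilde w\|_M,\qquad\Gamma=F(\widetilde w)-F(u).$$

Let $B(x)=F(x)-F(u)-\langle\nabla F(u),x-u\rangle$, which is at least $\frac\mu2\|x-u\|^2$.

**Lemma 2** *We have $\Gamma=B(\widetilde w)+\lambda h^2$ and $\Gamma\ge\frac{\eta\mu m}{\eta\mu m+2k}(F(\widetilde w)-F^*)$. If $\eta Lm\ge kD_{\max}$, then $\mathbb E_i\|g_i(z)\|^2\le6L(B(z)+\Gamma)$ for every $z$.*

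Next put $z_t=w^{t-\tau}$ and $\xi_t=P_{i_t}(\widehat w_t-z_t)$. By Assumption 2, $z_t$ is determined before update $t$ starts.

**Lemma 3** *Suppose every coordinate lies in the sample supports of at most $\omega$ of any $\tau+1$ consecutive updates. Then, summing over the updates performed,*

$$\sum_t\|\xi_t\|^2\le4\omega^2\sum_t\|\delta_t\|_M^2,\qquad\sum_t\Big(2|\langle w^t-z_t,\delta_t\rangle_M|+\|\delta_t\|_M^2\Big)\le2\omega\sum_t\|\delta_t\|_M^2.$$

For the lower bounds, let $e_v$ denote coordinate vectors and put

$$\alpha=\frac{\eta(N-1)\Delta}{8k},\qquad\gamma=\frac{\eta N\Delta}k\le16\alpha,\qquad H_\pm=\begin{pmatrix}1&1\pm\alpha\\1\pm\alpha&(1\pm\alpha)^2+\alpha^2\end{pmatrix}.$$

Define

$$H=\frac{H_++H_-}2=\begin{pmatrix}1&1\\1&1+2\alpha^2\end{pmatrix},\qquad A=H-4\alpha e_2e_1^\top H_+=\begin{pmatrix}1&1\\1-4\alpha&1-4\alpha-2\alpha^2\end{pmatrix}.$$

In our instances, a fraction $1-\Delta$ of the components are zero and have empty support. The others have full support and the form $f_i(w)=\frac12(w-w^*)^\top Q_i(w-w^*)$. Half of these are fast, with average Hessian $Q_+$, and half are slow, with average Hessian $Q_-$.

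**Lemma 4** *Let $\mathcal P=(a,a')$ be a pair of coordinates outside $\widetilde{\mathcal G}$, with $a\in\mathcal G_1$ and $a'\notin\mathcal G_1$. Suppose that $Q_\pm$ is block diagonal with block $H_\pm$ on $\mathcal P$. Let $w$ be the shared vector at the start of a complete round of the timetable, and put $y=(w-w^*)_{\mathcal P}$ and $\widetilde y=(\widetilde w-w^*)_{\mathcal P}$. Conditionally on the earlier rounds, every update of this round satisfies*

$$\mathbb E(\delta_t)_{\mathcal P}=-\frac\gamma N\big(Ay+4\alpha^2e_2e_2^\top\widetilde y\big).$$

Consequently, the mean error on $\mathcal P$ after $q$ complete rounds is $\Phi_q\widetilde y$, where

$$\Phi_0=I,\qquad\Phi_{q+1}=(I-\gamma A)\Phi_q-4\gamma\alpha^2e_2e_2^\top.\tag{5}$$

**Lemma 5** *There is an absolute $\alpha_0\in(0,1/48]$ such that the following hold whenever $0<\alpha\le\alpha_0$ and $0<\gamma\le16\alpha$. All implied constants are absolute.*

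*(i) The eigenvalues of $H_\pm$ and $H$ lie in $[\alpha^2/3,5/2]$.*

*(ii) $A$ has an eigenvalue $-\nu$ with $\alpha^2/2\le\nu\le2\alpha^2$, and $\|(I-\gamma A)^qe_2\|\ge\frac12(1+\gamma\nu)^q$ for all $q\ge0$.*

*(iii) $\Phi_q=(1+\gamma\nu)^qK+\mathcal O(1)$ for a rank-one matrix $K=\mathcal O(1)$ independent of $q$. Moreover, $\operatorname{tr}((I-\gamma'H)K)\le-\frac12$ for all $\gamma'\in[0,1]$.*

## B Proofs of Key Lemmas

### B.1 Proof of Lemma 2

*Proof.* Optimality gives $\nabla F(u)=\lambda M^{-1}(\widetilde w-u)$, which proves the identity for $\Gamma$. Compare $u$ with $(1-\vartheta)\widetilde w+\vartheta w^*$ in the proximal problem. Strong convexity gives

$$F(u)\le(1-\vartheta)F(\widetilde w)+\vartheta F^*+\tfrac\vartheta2\big(k\lambda\vartheta-\mu(1-\vartheta)\big)\|\widetilde w-w^*\|^2.$$

Taking $\vartheta=\mu/(\mu+k\lambda)$ proves the lower bound on $\Gamma$.

Let $x_i=\nabla f_i(\widetilde w)-\nabla f_i(u)$, with mean $\bar x$. Then

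$$g_i(z)=[\nabla f_i(z)-\nabla f_i(u)]-[x_i-D_i\bar x]+D_i\nabla F(u).$$

By Lemma 1, the first term has second moment at most $2LB(z)$. As in Mania et al. (2017), the identities $P_ix_i=x_i$ and $\mathbb ED_i^2=D$ give

$$\mathbb E\|x_i-D_i\bar x\|^2=\mathbb E\|x_i\|^2-\bar x^\top D\bar x\le2LB(\widetilde w).$$

The third term has second moment at most $D_{\max}k\lambda^2h^2\le2L\lambda h^2$. Adding these bounds and multiplying by three completes the proof. □

### B.2 Proof of Lemma 3

*Proof.* Fix a coordinate $v$. Form a graph on the updates whose sample support contains $v$, joining $t\ne t'$ when $|t-t'|\le\tau$. Its degrees are at most $2(\omega-1)$, so its adjacency matrix $J$ has norm at most $2(\omega-1)$.

Put $x_t=|[\delta_t]_v|$. For each vertex $t$, the number $[\xi_t]_v$ is a sum of $[\delta_{t'}]_v$ over some neighbors of $t$. The number $[w^t-z_t]_v$ is the sum over all earlier neighbors. Hence

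$$\sum_t[\xi_t]_v^2\le\|Jx\|^2\le4\omega^2\|x\|^2,\qquad2\sum_t\big|[w^t-z_t]_v[\delta_t]_v\big|\le x^\top Jx\le2(\omega-1)\|x\|^2.$$

Sum over $v$, using the weights $M_{vv}^{-1}\ge1$. □

### B.3 Proof of Lemma 4

*Proof.* Set $Q_i=0$ for the zero components. For a nonzero component,

$$g_i(w)=Q_i(w-\widetilde w)+b,\qquad b=\Delta^{-1}\nabla F(\widetilde w),\qquad b_{\mathcal P}=H\widetilde y.$$

The only writes of the round that precede any of its reads come from updates with block $1$ and a fast sample. Let $Y_t$ be the sum of their increments, excluding update $t$. These updates read $w$, so $Y_t$ is independent of $(i_t,j_t)$, and

$$\mathbb E(Y_t)_{\mathcal P}=-\frac{\eta(N-1)\Delta}{2k}\,e_1e_1^\top\big(H_+(y-\widetilde y)+H\widetilde y\big).$$

The coefficient here is $-4\alpha$. The timetable gives

$$\delta_t=-\eta\Pi_{j_t}g_{i_t}(w)-\eta\mathbf 1_{\{j_t\ne1\}}\Pi_{j_t}Q_{i_t}Y_t.$$

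On $\mathcal P$, the mean of $\Pi_j$ is $I/k$ and the mean of $\mathbf 1_{\{j\ne1\}}\Pi_j$ is $e_2e_2^\top/k$. Since $e_2^\top He_1=1$, we obtain

$$\mathbb E(\delta_t)_{\mathcal P}=-\frac{\eta\Delta}k\Big(Hy-4\alpha e_2e_1^\top\big(H_+y-(H_+-H)\widetilde y\big)\Big).$$

The claim follows from $e_1^\top(H_+-H)=\alpha e_2^\top$. □

### B.4 Proof of Lemma 5

*Proof.* Part (i) follows from $\det H_\pm=\alpha^2$ and $0<\operatorname{tr}H_\pm\le5/2$, and then by averaging.

We have $\det A=-2\alpha^2$. Thus $A$ has eigenvalues $\nu_+>0$ and $-\nu<0$, with $\nu_+\nu=2\alpha^2$. Let $\Lambda_+$ and $\Lambda_-$ be the corresponding spectral projections. As $\alpha\to0$, both $A$ and $H$ tend to $\mathbf 1\mathbf 1^\top$, which has the simple eigenvalues $2$ and $0$. Therefore

$$\nu_+\to2,\qquad\nu/\alpha^2\to1,\qquad\Lambda_-\to I-\tfrac12\mathbf 1\mathbf 1^\top.$$

Part (ii) follows because $\Lambda_-(I-\gamma A)^qe_2=(1+\gamma\nu)^q\Lambda_-e_2$ and $\|\Lambda_-e_2\|/\|\Lambda_-\|\to1/\sqrt2$.

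Solving (5) gives

$$\Phi_q=(I-\gamma A)^q-4\alpha^2\Big[\frac{(1+\gamma\nu)^q-1}\nu\Lambda_-+\frac{1-(1-\gamma\nu_+)^q}{\nu_+}\Lambda_+\Big]e_2e_2^\top.$$

For small $\alpha$ we have $0\le\gamma\nu_+\le1$. The expansion in (iii) then holds with $K=\Lambda_-(I-\frac{4\alpha^2}\nu e_2e_2^\top)$. Finally, $\operatorname{tr}K\to1-4\cdot\frac12=-1$ and $HK\to0$, which proves the trace bound. □

## C Proof of Theorem 1

*Proof.* Let $\sigma$ be the first $t<m$ for which some coordinate lies in at least $\omega$ of the sets $T_{i_{t'}}$ with $\max\{0,t-\tau\}\le t'<t$. Put $\sigma=m$ if there is no such $t$. Modify the run by starting only the updates $t<\sigma$, completing those that are pending, and setting $\delta_t=0$ for $t\ge\sigma$.

The modified run agrees with the original on $\mathcal E_\omega$ and always satisfies the hypothesis of Lemma 3. Whether $t<\sigma$ is known before update $t$ starts. Define

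$$S=\mathbb E\sum_{t<\sigma}\|\delta_t\|_M^2,\qquad Z=\mathbb E\sum_{t<\sigma}\|z_t-u\|_M^2,\qquad\mathcal B=\mathbb E\sum_{t<\sigma}B(z_t),$$

$$Y=\eta m\Gamma,\qquad V=\max\Big\{2\eta\mathcal B,\ \max_{0\le T\le m}\mathbb E\|w^T-u\|_M^2\Big\}.$$

These are finite because the iterates take finitely many values. Lemma 2 gives $h^2\le Y/2$.

*Size of the increments.* Write $g_{i_t}(\widehat w_t)=g_{i_t}(z_t)+q_t$. Then $q_t$ is supported on $T_{i_t}$ and $\|q_t\|\le L\|\xi_t\|$.

In case (a), $\|\Pi_{j_t}q_t\|_M^2\le kL^2\|\xi_t\|^2$. Also $\eta L\omega\sqrt k\le10^{-3}$, because $\Delta\min\{\eta Lm,k\kappa\}\ge k\Delta D_{\max}\ge k$. In case (b), $q_t$ is determined before $j_t$ is drawn, so (4) removes the factor $k$ in expectation. In both cases, (4) and Lemma 3 give

$$S\le2\eta^2\,\mathbb E\sum_{t<\sigma}\|g_{i_t}(z_t)\|^2+8\cdot10^{-6}S.$$

By Lemma 2,

$$S\le24\eta^2L(\mathcal B+m\Gamma)\le12\eta L(V+2Y).\tag{6}$$

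*Descent inequality.* Expanding the squares and using Lemma 3, we get for every $T\le m$

$$\mathbb E\|w^T-u\|_M^2\le\frac Y2+2\omega S+2\,\mathbb E\sum_{t<T\wedge\sigma}\langle z_t-u,\delta_t\rangle_M.$$

In case (a), the part of $\delta_t$ coming from $g_{i_t}(z_t)$ contributes the conditional mean

$$-\eta\langle z_t-u,\nabla F(z_t)\rangle\le-\eta(F(z_t)-F(u)).$$

The remaining part is $-\eta\langle P_{i_t}\Pi_{j_t}M^{-1}(z_t-u),q_t\rangle$. By Cauchy–Schwarz, (4) and Lemma 3, its expected sum is at most $2\eta L\omega\sqrt{\Delta ZS}$.

In case (b), averaging over $j_t$ gives $-\eta\langle z_t-u,g_{i_t}(\widehat w_t)\rangle$. Convexity and Lemma 1 give, for every value of the read,

$$\langle\nabla f_{i_t}(\widehat w_t),z_t-u\rangle\ge f_{i_t}(z_t)-f_{i_t}(u)-\tfrac L2\|\xi_t\|^2.$$

The other two terms of $g_{i_t}$ together have mean zero given the history before update $t$. By Lemma 3, the expected sum of the errors is at most $2\eta L\omega^2S\le\omega S/2$.

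Put $\mathcal R=2\omega S+4\eta L\omega\sqrt{\Delta ZS}$ in case (a), and $\mathcal R=3\omega S$ in case (b). We have shown that

$$\mathbb E\|w^T-u\|_M^2+2\eta\,\mathbb E\sum_{t<T\wedge\sigma}\big(F(z_t)-F(u)\big)\le\frac Y2+\mathcal R.\tag{7}$$

*Absorbing the error.* We have $F(z)-F(u)\ge B(z)-\lambda h\|z-u\|_M$. Substitute this into (7), and use $\mathbb E\|z_t-u\|_M\le\sqrt V$ and $2\eta\lambda m=4$. This yields

$$V\le\frac Y2+\sqrt{8YV}+\mathcal R\le\frac{9Y}2+\frac V2+\mathcal R,$$

so $V\le9Y+2\mathcal R$.

There are two bounds on $Z$. By definition $Z\le mV$, and by strong convexity $Z\le2k\mathcal B/\mu\le kV/(\eta\mu)$. Hence $\eta LZ\le V\min\{\eta Lm,k\kappa\}$. With (6), this gives

$$\mathcal R\le\Big(24\eta L\omega+14\eta L\omega\sqrt{\Delta\min\{\eta Lm,k\kappa\}}\Big)(V+2Y)$$

in case (a), and $\mathcal R\le36\eta L\omega(V+2Y)$ in case (b). Both coefficients are at most $1/24$. Thus $24\mathcal R\le11Y+2\mathcal R$, and $\mathcal R\le Y/2$.

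Now (7) with $T=m$ gives $\mathbb E\sum_{t<\sigma}(F(z_t)-F(u))\le m\Gamma/2$. Since $\sigma\le m$ and $F(u)\ge F^*$,

$$\frac1m\mathbb E\sum_{t<\sigma}\big(F(z_t)-F^*\big)\le F(\widetilde w)-F^*-\frac\Gamma2.$$

The summands are nonnegative, and $\sigma=m$ on $\mathcal E_\omega$. Convexity and the lower bound on $\Gamma$ in Lemma 2 prove (2). □

## D Proofs of Theorem 2 and Corollaries 1 and 2

### D.1 Proof of Theorem 2

*Proof.* Put $c_0=16\alpha_0\le1/3$. Multiplying the components by a constant and dividing $\eta$ by it leaves the iterates unchanged, so assume $L=1/c_0$. Let

$$x=\min\{1,\eta L\tau\Delta\},\qquad N-1=\min\{\tau,\lfloor1/(\eta L\Delta)\rfloor\}\ge1.$$

Then $x/2\le\eta L(N-1)\Delta\le x$, so $c_0x/(16k)\le\alpha\le\alpha_0$.

Choose $a\in\mathcal G_1$ and $a'\in\mathcal G_2$, and let $\mathcal P=(a,a')$. Give each fast component the Hessian $H_+\oplus I$ and each slow component the Hessian $H_-\oplus I$, where the first summand acts on $\mathcal P$. By Lemma 5(i), the components are $L$-smooth and $F$ is $\Delta\alpha^2/3$-strongly convex. Condition (3) gives

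$$\frac{3L}{\Delta\alpha^2}\le\frac{768k^2}{c_0^3\Delta x^2}\le\kappa,\qquad\frac{\gamma\nu m}N\ge\frac{\eta\Delta\alpha^2m}{2k}\ge\frac{c_0^3C_0}{512},\tag{8}$$

provided that $C_0$ is large. The first inequality verifies Assumption 1.

By Lemma 4, the conditional mean error of the output on $\mathcal P$ is $\Phi\widetilde y$ for a fixed $2\times2$ matrix $\Phi$. For the last iterate, $\Phi=(I-\gamma'H)\Phi_{\lfloor m/N\rfloor}$, where $\gamma'\in[0,\gamma]$ accounts for the incomplete round.

The average uses only increments from complete rounds, since $N-1\le\tau$. All increments in such a round have the same mean, so the mean of $w^t$ interpolates linearly between the ends of the round. Hence $\Phi$ is a convex combination of the $\Phi_q$. Since $m\ge2\tau$ and $m\ge4$, at least $m/8$ of the indices $t-\tau$ are at least $m/4$.

For either output, Lemma 5(iii) therefore gives

$$\Phi=GK'+\mathcal O(1),\qquad G\ge\tfrac18(1+\gamma\nu)^{\lfloor m/(4N)\rfloor}\ge\tfrac1{16}2^{\gamma\nu m/(4N)},$$

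where $K'$ has rank one, bounded norm and trace at most $-1/2$. Thus $\det\Phi=\mathcal O(G)$ and $\operatorname{tr}\Phi\le-G/2+\mathcal O(1)$. By (8), a large $C_0$ makes $G$ so large that $\Phi$ has a real eigenvalue $\phi\le-2$.

Choose $w^*$ supported on $\mathcal P$ and equal there to an eigenvector for $\phi$. Starting from zero, all other coordinates stay at zero, and

$$\mathbb E\widetilde w^r-w^*=\phi^r(\widetilde w^0-w^*).$$

Jensen's inequality for the quadratic $F$ completes the proof. □

### D.2 Proof of Corollary 1

*Proof.* Write $\theta=\eta L$. The quantity $\theta^2\tau^2\min\{\theta m,\kappa\}$ equals $1$ at $\eta=\eta_\star$.

If $\eta\le\eta_\star/C$, it is at most $C^{-2}$. When $\theta m\ge k$, Theorem 1(a) applies with $\omega=\tau+1$. When $\theta m<k$, use the larger smoothness constant $k/(\eta m)$ instead. The left side of condition (a) is then at most $k^{3/2}(\tau+1)/m$, which is small enough because $m\ge C\tau$.

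If $\eta\ge C\eta_\star$, the quantity is at least $C^2$. This gives (3) when $\theta\tau\le1$. When $\theta\tau>1$, condition (3) follows from $\min\{\theta m,\kappa\}\ge\min\{m/\tau,\kappa\}\ge C$. □

### D.3 Proof of Corollary 2

*Proof.* For the block-first upper bound, put

$$\kappa'=(n/\tau)^{2/3}\in[1,\kappa],\qquad m=\lceil2000k^{3/2}n\rceil,\qquad\eta=\frac{k\kappa'}{Lm}.$$

Theorem 1(a) applies with $\omega=\tau+1$ and gives a contraction factor of at most $1-\kappa'/(6\kappa)$. Each epoch costs $\mathcal O(n)$, which proves the bound. For the block-last order, take $\eta=10^{-3}/(L(\tau+1))$ and $m=\lceil k/(\eta\mu)\rceil$. The contraction factor is then at most $5/6$.

For the lower bound, fix a tuning that reaches accuracy $\epsilon$ on every instance, and put $\theta=\eta L$. Run it serially with every $f_i(w)=\frac\mu2\|w\|^2$. Each epoch multiplies the mean by at least $(1-\eta\mu/k)^m\ge e^{-\eta\mu m}$. Hence

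$$R(n+m)\ge\frac\kappa2\Big(\frac n{\theta m}+\frac1\theta\Big)\log\frac1\epsilon.\tag{9}$$

Put $C_1=C_0k^3$, and take $C\ge C_1$. Theorem 2 forces $\min\{1,\theta\tau\}^2\min\{\theta m,\kappa\}<C_1$. There are three cases.

• If $\theta m\le\kappa$ and $\theta\tau\le1$, the sum in parentheses in (9) is at least $n\theta^2\tau^2/C_1+1/\theta\ge(n\tau^2/C_1)^{1/3}$.

• If $\theta m\le\kappa$ and $\theta\tau>1$, it is at least $n/C_1\ge(n\tau^2)^{1/3}/C_1$, since $n\ge\tau$.

• If $\theta m>\kappa$, then $\kappa\ge C_1$ forces $\theta\tau<\sqrt{C_1/\kappa}$. Thus $1/\theta\ge(n\tau^2)^{1/3}/\sqrt{C_1}$, since $n\le\tau\kappa^{3/2}$.

Each case gives the stated lower bound. □

## E Proof of Theorem 3

*Proof.* Rescale so that $L=1/c_0$ as in Section D.1, and take $N=2$. Then $\alpha=\eta\Delta/(8k)\le\alpha_0$. Put $\beta=\alpha^2/3$. For every ordered pair $v\ne v'$ and every $\chi\in\{-1,1\}$, include a fast component and a slow component with respective Hessians

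$$I_{d/2}\otimes H_\pm+\chi\beta\,(e_ve_{v'}^\top+e_{v'}e_v^\top).$$

Add zero components to reach $n=4d(d-1)/\Delta$. By Lemma 5(i), all the Hessians are positive semidefinite with norm at most $3\le L$, and we may take $\kappa_0=3L/(\Delta\alpha^2)$. The terms containing $\chi$ cancel within each type, so Lemma 4 applies to every split pair outside $\widetilde{\mathcal G}$.

Condition on an $s$-sparse snapshot $\widetilde w\ne w^*$. Some split pair $\mathcal P=(a,a')$ meets neither $\operatorname{supp}(\widetilde w)$ nor $\operatorname{supp}(w^*)$, so $\widetilde y=0$. The vector $b=(I_{d/2}\otimes H)(\widetilde w-w^*)$ vanishes on $\mathcal P$. By Lemma 5(i), it has a coordinate $v\notin\mathcal P$ with

$$|b_v|\ge\beta\|\widetilde w-w^*\|/\sqrt d.$$

Fix the fast component indexed by $(v,a')$ and $\chi=1$. Consider the event that the first four updates all draw this component, the first two draw the block containing $v$, and the next two draw the block containing $a'$. Its probability is $(nk)^{-4}$.

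On this event, the two updates in each of these rounds read at the same time. After the first round, $w-\widetilde w$ is zero on $\mathcal P$ and equals $-2\eta b_v$ at $v$. After the second round, the error on $\mathcal P$ is therefore $4\eta^2\beta b_ve_2$.

Since $\widetilde y=0$, Lemma 4 shows that each later round multiplies the conditional mean of this error by $I-\gamma A$. Lemma 5(ii) and Jensen's inequality give

$$\mathbb E\|(w^m)_{\mathcal P}\|\ge\frac{2\eta^2\beta^2}{(nk)^4\sqrt d}\,(1+\gamma\nu)^{m/2-2}\,\|\widetilde w-w^*\|.\tag{10}$$

It remains to account for thresholding. For every $w$,

$$\|HT(w,s)-w^*\|\ge\max\{|w_a|,|w_{a'}|\}\ge\|w_{\mathcal P}\|/\sqrt2.\tag{11}$$

This is immediate if the larger of the two entries is kept, because $w^*$ vanishes there. Otherwise all $s>s^*$ kept entries are at least as large in magnitude, and one of them lies outside $\operatorname{supp}(w^*)$.

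Since $n\le4d^2/\Delta$, inequalities (10) and (11) imply

$$\mathbb E\big[\|\widetilde w^{r+1}-w^*\|\ \big|\ \widetilde w^r\big]\ge c\,d^{-9}e^{cm}\|\widetilde w^r-w^*\|$$

for some $c>0$ depending only on $k$, $\eta L$ and $\Delta$. This inequality is trivial when $\widetilde w^r=w^*$. Every snapshot is $s$-sparse, so iterating it completes the proof. □
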